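\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\Z{\mathbb Z}
\def\E{\operatorname{\mathbf E}}
\def\st{\operatorname{St}}
\def\suc{\operatorname{suc}}
\def\adv{\operatorname{adv}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{Steganography for Stationary Sources:\\ Perfect Security and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study steganography for stationary sources of covertexts over a finite alphabet, with no assumption on their memory. The sender reads $N$ consecutive letters of the source and transmits $n$ letters. We construct one stegosystem that is perfectly secure for every stationary source and never delivers a wrong message. It uses a public random seed and one secret bit. On an ergodic source of entropy rate $h$, with $N=2^{\beta n}$, it attains every speed below $\min\{\beta,h\}$.

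In the worst case this cannot be improved, even by very large stegosystems designed for the source. By altering an arbitrarily small fraction of its letters, any ergodic source can be turned into an ergodic source, of entropy rate $h$ say, on which encoders of Kolmogorov complexity at most $2^{\alpha n}$, $\alpha<h$, are limited to the speed $\min\{\beta,h\}$. The observer is computationally unrestricted, the key may have any length, and security is required only asymptotically. If $N$ is polynomial in $n$, these encoders can hide only polylogarithmically many bits. For $\alpha>h$, in contrast, every speed below $h$ is attainable with asymptotic security on every ergodic source.
\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper asks how much can be hidden in an arbitrary stationary source of covertexts, and at what cost. We construct a stegosystem that is perfectly secure for all such sources at once. We then show that on some of them its speed is optimal among all stegosystems that are exponentially smaller than a list of the typical covertexts.

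In the model of Cachin \cite{Cachin}, Alice sends Bob a text that may carry a hidden message, and an observer Eve tries to decide whether it does. Security is perfect if hiding a message leaves the distribution of the text unchanged. B.~Ryabko and D.~Ryabko showed that this is possible without knowing the distribution, at a speed tending to the entropy rate, for i.i.d.\ sources \cite{RR09} and for Markov sources of known order \cite{RR11}. Constructions for more general sources give Alice more power: either an explicit model of the source \cite{SdW}, or an oracle that samples a continuation of any history she chooses \cite{HLvA,DIRR}.

It is asked in \cite{RR11} whether simple perfectly secure stegosystems exist for every stationary source. As a negative answer, that paper exhibits for each $n$ a distribution on words of length $n$ for which perfect security at a positive speed requires exponential Kolmogorov complexity. These distributions are chosen separately for each $n$, and are not obtained from a stationary process. The argument also assumes that there is no key, that security is exact, and that Alice reads only as many letters as she sends.

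We answer the question for stationary processes themselves. Alice has two resources: what her program says about the source, and what she reads from it. Suppose that, to send $n$ letters, she may use a program of length $2^{\alpha n}$ and read $2^{\beta n}$ letters of one trajectory. Require that the probabilities of detection and of failure vanish, in the sense of Section~\ref{sec:not}. For ergodic sources, with $h$ denoting the entropy rate, the speed that can be guaranteed is
\begin{equation}\label{eq:law}
\begin{cases}
\min\{\beta,h\} & \text{if } \alpha<h,\\
h & \text{if } \alpha>h.
\end{cases}
\end{equation}
That is, every ergodic source allows all speeds below (\ref{eq:law}), and a dense set of ergodic sources allows no speed above it (Theorem~\ref{th:law}). We do not settle the boundary case $\alpha=h>\beta$.

The speed $\min\{\beta,h\}$ is approached by one fixed algorithm (Theorem~\ref{th:univ}). It is perfectly secure for every stationary source, ergodic or not. Bob either recovers the message or knows that he has not. The parties need a public hash function and a single secret bit. With $O(\log n)$ secret bits the system adapts to an unknown entropy rate. If rare decoding errors are tolerated, no secret is needed and Alice can transmit forever, the whole infinite text having exactly the distribution of the source (Theorem~\ref{th:stream}).

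The idea is that Alice never edits the covertext, but only quotes it. By stationarity, an excerpt that starts at a uniformly random position has the right distribution. She couples this position with her message so that the excerpt almost always hashes to the message. She then tells Bob whether the coupling succeeded by sliding the excerpt by at most one letter.

Quoting is expensive, since $N$ letters read yield about $\log N$ hidden bits. Our main result (Theorem~\ref{th:hard}) is that in general nothing much better exists. Arbitrarily close to any ergodic source there is one on which, at all large lengths $n$, an encoder whose complexity and whose $N$ are at most $2^{(h-\epsilon)n}$ hides at most
\[
\min\{\log N+o(n),\ 2\log N+(\log n)^{O(1)}\}
\]
bits. With longer messages Bob succeeds, up to $o(1)$, only as often as Eve detects Alice. In the setting $N=n$ of \cite{RR11} the bound is polylogarithmic. This is far below even the $\sqrt n$ bits that imperfect embedding allows for Markov covers \cite{FKF}. It was suggested in \cite{RR11} that some sources force the sender to store essentially all covertexts. Formula~(\ref{eq:law}) confirms this for stationary sources, with the exact exponent, and gives the price of the alternative, which is to read more.

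The closest earlier bound in terms of the amount read is due to Dedi\'c, Itkis, Reyzin and Russell \cite{DIRR}: a black-box encoder needs of the order of $2^w$ oracle calls to hide $w$ bits in a document. Their bad channel varies with time and is chosen after the encoder. Here one stationary source is fixed first, and the encoder may contain exponentially many bits of information about it.

Several of our tools are borrowed. Choosing a covertext by its hash value goes back at least to \cite{AP,HLvA}, and the view of perfect security as a coupling is developed in \cite{SdW}. Marking a position by a minimal subword is a device from document fingerprinting \cite{SWA}. Waiting for a prefix to recur, so as to preserve a stationary law, is used in prediction \cite{Morvai}. Covertexts that authenticate themselves appear in cryptographic impossibility results such as \cite{LM}. Finally, we handle long programs by running them on many independent instances, a method known from \cite{IK,CGLQ}.

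{\bf Contents.} Section~\ref{sec:not} fixes the model. Section~\ref{sec:main} describes the universal stegosystem, two variants of it, and the resources it needs. Section~\ref{sec:lim} constructs the hard sources and proves~(\ref{eq:law}).

\section{Notation and definitions}\label{sec:not}
The alphabet $A$ has $a\ge2$ letters, $a<\infty$, among them $0$ and $1$. Logarithms are binary, and $x_i^j$ stands for $x_i\dots x_j$. The shift on $A^\Z$ is $(\sigma x)_i=x_{i+1}$. A {\em source} is a shift-invariant probability measure $\mu$ on $A^\Z$; thus all sources are stationary. Letters with nonpositive indices serve only for the analysis. We write $\mu_n$ for the law of $x_1^n$ and $h=h(\mu)$ for the entropy rate. Total variation distance, with values in $[0,1]$, is $\|P-Q\|$, and $U_m$ is the uniform distribution on $\{0,1\}^m$.

The Ornstein distance $\bar d(\mu,\nu)$ is the least value of $\Pr(x_0\ne x'_0)$ over stationary couplings of $x\sim\mu$ and $x'\sim\nu$. The entropy rate of ergodic sources is continuous in this metric. For this and other standard facts of ergodic theory see \cite{Shields}.

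\begin{definition}[stegosystem]
An $(n,N,m)$-stegosystem $\st$ consists of an encoder and a decoder. The {\bf encoder} is a program that receives a covertext $x_1^N$, a message $y\in\{0,1\}^m$, a key $\kappa$ and private coins $\rho$. For every covertext it halts with probability one and outputs a word $X\in A^n$. The {\bf decoder} is any measurable function of $(X,\kappa)$ with values in $\{0,1\}^m\cup\{\bot\}$.

The message is uniform, $\kappa$ and $\rho$ are sequences of fair bits, and $x,y,\kappa,\rho$ are independent. Some of the key bits may be declared public; they form the {\bf seed}.

The {\bf complexity} $K(\st)$ is the length of the shortest binary program, for a fixed universal machine, that specifies $n,N,m$ and the encoder (see \cite{LV}).
\end{definition}

As in \cite{RR11}, a uniform message models an encrypted one. Unlike \cite{RR11}, we allow a key, private coins and $N\ne n$. The {\em speed} is $m/n$, the number of hidden bits per transmitted letter.

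\begin{definition}[security and reliability]
Let $x\sim\mu$. Denote by $\suc_\mu(\st)$ the probability that the decoder outputs $y$, and by $\adv_\mu(\st)$ the total variation distance between the law of $X$ and $\mu_n$. The system is {\bf perfectly secure} for $\mu$ if $X\sim\mu_n$ conditionally on every value of the seed. It is {\bf error-free} if the decoder always outputs either $y$ or $\bot$.
\end{definition}

Thus $\adv_\mu$ is the best advantage of an observer who knows the source and the system. We shall often use the fact that a short list of guesses misses the next block of an ergodic source.

\begin{lemma}\label{l:guess}
Let $\mu$ be ergodic and $\epsilon>0$. There is a sequence $\delta_n\to0$ such that $\Pr(x_1^n\in Z)\le\delta_n$ whenever the set $Z\subset A^n$ is a measurable function of $(x_i)_{i\le0}$ and $|Z|\le2^{(h-\epsilon)n}$.
\end{lemma}
\begin{proof}
By the chain rule and the ergodic theorem, $-\frac1n\log\mu(x_1^n\mid (x_i)_{i\le0})\to h$ almost surely. So, with probability tending to one, $x_1^n$ has conditional probability at most $2^{-(h-\epsilon/2)n}$. The words of $Z$ with this property have total conditional probability at most $2^{-\epsilon n/2}$.
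\end{proof}

\section{A universal stegosystem for stationary sources}\label{sec:main}
We begin with a way to hide one bit. Let $A=\{0,1\}$. Alice reads five letters and looks at the middle three. If they end with $01$ or begin with $01$, she sends one of the two three-letter excerpts containing this occurrence of $01$. For the bit $0$ she sends the excerpt that ends with it, and for the bit $1$ the excerpt that begins with it. Otherwise she sends the middle letters and hides nothing. For example, from the covertext $11010$ she sends $101$ or $010$.

More generally, fix $n\ge3$ and a function $g:A^{n-2}\to\{0,1\}$. For $t\in\Z$ put
\[
w_t=x_{t+1}^{t+n},\qquad g_t=g(x_{t+2}^{t+n-1}).
\]
Call $\{t,t+1\}$ a {\em pair} if $g_t=0$ and $g_{t+1}=1$. Different pairs are disjoint. The left member of a pair has {\em level} $0$ and the right member has level $1$. All other positions are {\em unpaired}. The word $w_t$ determines $g_{t-1},g_t,g_{t+1}$, and hence the status of $t$. We may therefore speak of the level of a word in $A^n$.

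\begin{proposition}\label{pr:slide}
Let $x\sim\mu$ for any source $\mu$, and let $e$ be a fair bit independent of $x$. If $0$ is unpaired, put $X=w_0$. Otherwise put $X=w_t$, where $t$ is the member of level $e$ of the pair containing $0$. Then $X\sim\mu_n$.
\end{proposition}
\begin{proof}
If the word $w$ is unpaired, then $X=w$ exactly when $w_0=w$. If $w$ has level $j$, then $X=w$ exactly when $e=j$ and one of the events $w_0=w$, $w_{2j-1}=w$ occurs. These two events are disjoint, since they give position $0$ different levels. Each has probability $\mu_n(w)$ by stationarity.
\end{proof}

A suitable $g$ makes almost all positions paired. From now on $n\ge4$, and $g(v)$ is the parity of the position at which the lexicographically smallest subword of $v$ of length $\lfloor n/2\rfloor$ first occurs in $v$.

\begin{lemma}\label{l:pair}
If $\mu$ is ergodic and $h>0$, then $\Pr(0\text{ is unpaired})\to0$ as $n\to\infty$.
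\end{lemma}
\begin{proof}
Position $0$ is paired if $g_0$ differs from both $g_{-1}$ and $g_1$. So it suffices to show that $\Pr(g_{-1}=g_0)\to0$.

Let $\xi_i=x_{i+1}x_{i+2}\dots$, let $u_i$ be its prefix of length $\lfloor n/2\rfloor$, and let $L=n-1-\lfloor n/2\rfloor$. The value $g_{-1}$ comes from the leftmost minimum of $u_0,\dots,u_{L-1}$, and $g_0$ from that of $u_1,\dots,u_L$. Unless the former is $u_0$ or the latter is $u_L$, they are the same occurrence, and then $g_{-1}\ne g_0$. By stationarity,
\[
\Pr(g_{-1}=g_0)\le\Pr(u_0\le u_i,\ 0<i<L)+\Pr(u_0\le u_{-i},\ 0<i<L).
\]
For fixed $J$, the events $\{u_0\le u_i,\ 1\le i\le J\}$ decrease, as $n$ grows, to $\{\xi_0\le\xi_i,\ 1\le i\le J\}$. Hence the upper limit of the first term is at most $\Pr(\xi_0\le\xi_i\text{ for all }i\ge1)$.

By ergodicity, almost surely every word of positive probability begins some $\xi_i$ with $i\ge1$. On the last event, therefore, $x_1^j$ is for every $j$ the smallest word of length $j$ that has positive probability. Lemma~\ref{l:guess} with $|Z|=1$ shows that this has probability zero. The second term is treated in the same way, using negative $i$.
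\end{proof}

\subsection{The general construction}
To hide many bits, Alice picks an entry from a list of words $c_1,\dots,c_T$. Let $H$ be a function from words to $\{0,1\}^m$, and let $p(v)$ be the fraction of indices $t$ with $H(c_t)=v$. The {\em selection rule} is as follows. Given the message $y$, put $v=y$ with probability $\min\{1,2^mp(y)\}$. Otherwise draw $v$ with probability proportional to $\max\{p(v)-2^{-m},0\}$. Then choose $\tau$ uniformly among the indices $t$ with $H(c_t)=v$.

The function $H$ will be multiplication of the binary code of a word by a random binary Toeplitz matrix, which is the seed. Two different words of the same length then collide with probability $2^{-m}$.

\begin{lemma}\label{l:sel}
For every list and every $H$, the index $\tau$ is uniform on $\{1,\dots,T\}$ and $\Pr(H(c_\tau)\ne y)=\|p-U_m\|$. If, after deleting $\theta T$ entries, no word occurs in the list more than $\gamma T$ times, then
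\[
\E_H\|p-U_m\|\le\theta+\tfrac12\sqrt{2^m\gamma}.
\]
\end{lemma}
\begin{proof}
The probability of obtaining $v$ is $\min\{2^{-m},p(v)\}+\max\{p(v)-2^{-m},0\}=p(v)$, so $\tau$ is uniform. The second branch of the rule is taken with probability $\|p-U_m\|$, and it is taken exactly when $v\ne y$.

The last claim is the leftover hash lemma \cite{ILL}. Let $q(v)$ be the number of undeleted entries with hash value $v$, divided by $T$. Counting collisions gives $\E_H\sum_vq(v)^2\le\gamma+(1-\theta)^22^{-m}$, that is,
\[
\E_H\sum_v\bigl(q(v)-(1-\theta)2^{-m}\bigr)^2\le\gamma .
\]
Now apply the Cauchy--Schwarz inequality, and add $\theta$ for the deleted entries.
\end{proof}

We can now define the stegosystem $\st(n,N,m)$, where $N\ge n+2$. Put $T=N-n-1$. Let $s(t)$ be the left member of the pair containing $t$, with $s(t)=t$ if $t$ is unpaired. The {\em core} of $w_t$ is
\[
c_t=x_{s(t)+2}^{s(t)+n}.
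\]
It is obtained from $w_t$ by deleting the last letter if the level is $1$, and the first letter otherwise. So the core is a function of $w_t$, and the two members of a pair have the same core. Let $\kappa_0$ be the secret key bit.

Alice applies the selection rule to $c_1,\dots,c_T$ and obtains $\tau$. She sets $\phi=1$ if $H(c_\tau)=y$, and $\phi=0$ otherwise. If $\tau$ is unpaired, she sends $w_\tau$. Otherwise she sends $w_t$, where $t$ is the member of level $\phi\oplus\kappa_0$ of the pair containing $\tau$. Since $0\le t\le T+1$, she needs only $x_1^N$.

Bob outputs the hash value of the core of $X$ if $X$ has level $1\oplus\kappa_0$. In all other cases he outputs $\bot$.

\begin{theorem}\label{th:univ}
\begin{itemize}
\item[(i)] The stegosystem $\st(n,N,m)$ is error-free, and it is perfectly secure for every stationary source on $A$.
\item[(ii)] Let $\mu$ be ergodic and $\epsilon>0$. If $m$ and $N$ depend on $n$ so that $1\le m\le(h-\epsilon)n$ and $\log(N-n)-m\to\infty$, then $\suc_\mu(\st(n,N,m))\to1$.
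\end{itemize}
\end{theorem}
\begin{proof}
Bob outputs a message exactly when $\tau$ is paired and $\phi=1$, and that message is $H(c_\tau)=y$. Fix the seed. By Lemma~\ref{l:sel}, $\tau$ is independent of $x$, so $\sigma^\tau x\sim\mu$. The bit $\phi\oplus\kappa_0$ is fair and independent of $\sigma^\tau x$. Proposition~\ref{pr:slide}, applied to $\sigma^\tau x$, completes the proof of (i).

For (ii), the probability that $\tau$ is unpaired tends to $0$ by Lemma~\ref{l:pair}. It remains to show that $\E\|p-U_m\|\to0$. Put $Q=\min\{T,2^{(h-\epsilon/2)n}\}$, so that $Q/2^m\to\infty$. Call a position $s$ {\em crowded} if
\begin{equation}\label{eq:rep}
x_{s+2}^{s+n}=x_{s+2-i}^{s+n-i}
\end{equation}
for more than $T/Q$ values of $i\in\{1,\dots,T\}$. Given the letters up to $x_{s+1}$, equation (\ref{eq:rep}) determines $x_{s+2}^{s+n}$ letter by letter, even when the two words overlap. Hence at most $Q$ values of this word make $s$ crowded. By Lemma~\ref{l:guess}, the probability $\pi_n$ that a given position is crowded tends to $0$.

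Delete from the list each $c_t$ for which $s(t)$ is crowded. Every $s\in\{0,\dots,T\}$ equals $s(t)$ for at most two $t$, so the deleted fraction $\theta$ satisfies $\E\theta\le4\pi_n$. A given word equals $x_{s+2}^{s+n}$ for at most $T/Q+1$ uncrowded $s\in\{0,\dots,T\}$, as one sees by considering the last of them. So it remains in the list at most $4T/Q$ times. Lemma~\ref{l:sel} gives $\E\|p-U_m\|\le4\pi_n+\sqrt{2^m/Q}\to0$.
\end{proof}

\subsection{Unknown entropy and unending transmission}
In \cite{RR11} Alice has an infinite hidden text $y_1y_2\dots$ of fair bits, and Bob recovers a prefix of it. The speed $L_n$ is the expected length of this prefix divided by $n$. In this form our system needs no information about the source.

\begin{proposition}\label{pr:var}
There is a variable-length stegosystem with $N=a^n+n+1$, a public seed and $O(\log n)$ secret bits, in which Bob always outputs a prefix of the hidden text. For every stationary source $\mu$ it is perfectly secure and $L_n\to h(\mu)$.
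\end{proposition}
\begin{proof}
Let $\bar m=\lfloor n\log a\rfloor$ and $d=\lceil\log(\bar m+1)\rceil$. Let $H$ have $\bar m$ output bits, and let $p_m$ be the empirical distribution of the first $m$ bits of $H(c_1),\dots,H(c_T)$. Alice chooses $m\in\{d,\dots,\bar m\}$ to maximize $(m-d)(1-\|p_m-U_m\|)$. She runs $\st(n,N,m)$ on a message consisting of the $d$-bit representation of $m$, added modulo $2$ to $d$ further secret bits, followed by $y_1^{m-d}$. Given $x$ and $H$ this message is uniform, so the proof of Theorem~\ref{th:univ}(i) applies. If $X$ has level $1\oplus\kappa_0$, Bob finds $m$ from the first $d$ hash bits and reads $y_1^{m-d}$. Otherwise he outputs the empty word.

We have
\[
nL_n\ge\E\max_m\,(m-d)(1-\|p_m-U_m\|)-\bar m\Pr(\tau\text{ is unpaired}).
\]
For ergodic $\mu$ with $h>0$, take $m=\lfloor(h-\epsilon)n\rfloor$ with $\epsilon$ arbitrarily small. The proof of Theorem~\ref{th:univ}(ii) gives $\liminf L_n\ge h$. For $h=0$ this is trivial. Both $L_n$ and $h$ are averages over the ergodic components, so Fatou's lemma extends the inequality to all sources.

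Conversely, given the key, Bob outputs a word $v$ with probability at most $2^{-|v|}$. So the expected length of his output is at most its conditional entropy. This is at most the entropy of $X$, which is $nh+o(n)$.
\end{proof}

Independently chosen excerpts cannot simply be concatenated, since the source may remember its entire past. To continue a transmission, Alice instead looks for places where everything she has already sent occurs again.

Fix $n$, $m$ and a seed $H:A^n\to\{0,1\}^m$, and put $T=n2^m$. Start with $z=x$. At stage $i=0,1,\dots$ Alice has already sent $z_1^P$, where $P=in$. She finds the first $T$ positions $0=t_1<\dots<t_T$ such that $z_{t_j+1}^{t_j+P}=z_1^P$. She applies the selection rule, with the next $m$ bits of hidden text, to the blocks $b_j=z_{t_j+P+1}^{t_j+P+n}$. She sends $b_\tau$ and replaces $z$ by $\sigma^{t_\tau}z$. Bob applies $H$ to each block he receives.

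\begin{theorem}\label{th:stream}
This procedure uses no secret key. For every stationary source $\mu$ and every seed, each stage almost surely reads finitely many letters, and the infinite transmitted sequence has the same law as $x_1x_2\dots$. If $\mu$ is ergodic and $m\le(h-\epsilon)n$ for a fixed $\epsilon>0$, then the probability (including the choice of the seed) that block $i$ is decoded wrongly tends to $0$ as $n\to\infty$, uniformly in $i$.
\end{theorem}
\begin{proof}
Let $R$ map $z$ to $\sigma^tz$, where $t>0$ is the first position with $z_{t+1}^{t+P}=z_1^P$. On each cylinder of length $P$ this is the first-return map. It is therefore defined almost everywhere and preserves $\mu$.

Suppose that at the start of stage $i$ we have $z\sim\mu$ given $H$. By Lemma~\ref{l:sel}, $\tau$ is independent of $(z,H)$. So the new sequence $R^{\tau-1}z$ again has law $\mu$ given $H$. Its first $P+n$ letters are exactly those sent so far. The claims about all stationary sources follow by induction.

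Let $B$ be the event that $z_{P+1}^{P+n}=z_{t+P+1}^{t+P+n}$ for one of the $T$ largest $t<0$ with $z_{t+1}^{t+P}=z_1^P$. These positions $t$ are determined by the letters up to $z_P$. Given these letters, each such $t$ allows only one value of $z_{P+1}^{P+n}$. By Lemma~\ref{l:guess}, $\mu(B)\to0$ uniformly in $P$.

If $b_j$ equals an earlier block of the list, then $R^{j-1}z\in B$. So the expected fraction of such blocks is at most $\mu(B)$. Delete them. Since $z$ is independent of $H$, Lemma~\ref{l:sel} with $\gamma=1/T$ bounds the error probability by $\mu(B)+1/(2\sqrt n)$.
\end{proof}

\subsection{Resources needed for encoding and decoding}
In $\st(n,N,m)$ the seed has $O(n+m)$ bits. Bob evaluates $g$ three times and $H$ once, in time polynomial in $n$ and $m$. Alice does the same for fewer than $N$ words, and then samples from rational distributions, which takes expected time polynomial in $N$ and $m$. Her program depends only on the three parameters, so $K(\st(n,N,m))=O(\log(Nm))$.

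The secret bit cannot be dropped from Theorem~\ref{th:univ}. Suppose that an error-free system with no secret key is perfectly secure for all sources, and fix its seed. If a word $w$ is decoded to some message, then $\mu_n(w)=\Pr(X=w)\le2^{-m}$ for every $\mu$. The periodic source obtained by repeating $w$ has $\mu_n(w)\ge1/n$. Hence $m\le\log n$.

The one large cost is $N$, which is exponential in the length of the message. We show next that it is unavoidable.

\section{Computational limitations for stationary sources}\label{sec:lim}
In this section the stegosystem is chosen after the source. Its decoder may depend on the source in any way, and its key may be infinite and entirely secret. Running time is not restricted.

\begin{theorem}\label{th:hard}
Let $\nu$ be an ergodic source and $0<\eta<1$. There exist an ergodic source $\mu$ with $\bar d(\mu,\nu)\le\eta$, a constant $C$, and an increasing sequence of integers $n_k$ with $n_{k+1}-n_k=O(n_k/\log n_k)$, such that the following holds.

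Let $0<\epsilon<h=h(\mu)$. For each large $n$ let $\st_n$ be an $(n,N,m)$-stegosystem, where $N\ge1$ and $m$ depend on $n$, such that
\[
K(\st_n)\le2^{(h-\epsilon)n},\qquad N\le2^{(h-\epsilon)n},
\]
and, with $k$ defined by $n_k\le n<n_{k+1}$,
\begin{equation}\label{eq:m}
m\ge\log N+(\log n)^C+\min\{\log N,\ (n-n_k)\log a\}.
\end{equation}
Then $\suc_\mu(\st_n)\le\adv_\mu(\st_n)+o(1)$ as $n\to\infty$.
\end{theorem}

The right side of (\ref{eq:m}) is always $\log N+O(n/\log n)$. It is $\log N+(\log n)^C$ when $n=n_k$, and it is polylogarithmic in $n$ when $N$ is polynomial. The theorem also applies to variable-length systems: regard the first $m$ hidden bits as the message and the others as private coins.

The proof rests on a lemma about guessing values of a random function. Let $W$ be a finite set. A {\em forger} is a measurable map $\Phi(x,\kappa,\omega)=(u,c)\in W\times\{0,1\}^r$, where $\kappa$ and $\omega$ are independent sequences of fair bits. Suppose that $x$ is random and independent of $(\kappa,\omega)$. Write $P(\cdot)$ for the law of $u$, and $P(\cdot\mid x,\kappa)$ for its law given $x$ and $\kappa$.

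\begin{lemma}\label{l:forge}
Let $1\le j\le S$ be integers. Fix a family of at most $2^S$ forgers whose input $x$ ranges over a set of size at most $2^j$. Let $F:W\to\{0,1\}^r$ be a uniformly random function. With probability at least $1-2^{-S}$ it has the following property. For every forger in the family and every distribution of $x$,
\[
\Pr\Bigl(c=F(u),\ \ P(u\mid x,\kappa)\le\frac1{rj},\ \ P(u)\le\frac1{2rS}\Bigr)\le\frac6r .
\]
\end{lemma}

Both the forger and the distribution of $x$ may thus be chosen with knowledge of $F$.

\begin{proof}
Put $G=\lceil S/j\rceil$ and $M=Gj$, so that $S\le M\le2S$. Take independent coin sequences $\kappa_i$ and $\omega_{il}$ for $i\le G$, $l\le j$. For a forger $\Phi$ and inputs $x^{(1)},\dots,x^{(G)}$, list the $M$ outputs $\Phi(x^{(i)},\kappa_i,\omega_{il})$ in a fixed order. Let $V$ count the outputs $(u,c)$ such that $c=F(u)$ and $u$ has not appeared earlier in the list. Let $V^*$ be the maximum of $V$ over all forgers and inputs. There are at most $2^{S+Gj}\le2^{2M}$ choices.

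For fixed coins, forger and inputs, the list does not depend on $F$. So $V$ is a sum of at most $M$ independent indicators of mean $2^{-r}$, and $\E_F2^{rV}\le2^M$. Consequently $\E_F\E_{\rm coins}2^{rV^*}\le2^{3M}$. By Markov's inequality, with probability at least $1-2^{-M}$ the function $F$ satisfies $\E_{\rm coins}2^{rV^*}\le2^{4M}$. For such $F$, Jensen's inequality gives
\begin{equation}\label{eq:V}
\E_{\rm coins}V^*\le4M/r .
\end{equation}

Fix such an $F$, a forger and a distribution of $x$. Let $\delta$ be the probability in the statement, and draw the $x^{(i)}$ independently from this distribution. Each output in the list satisfies the three conditions with probability $\delta$. Condition on values of $x^{(i)},\kappa_i,\omega_{il}$ for which it does. The same $u$ occurs in another output with the same $i$ with probability at most $j/(rj)=1/r$. It occurs in an output with a different $i$ with probability at most $M/(2rS)\le1/r$. Hence $\E V\ge M(\delta-2/r)$. Since $V\le V^*$, inequality (\ref{eq:V}) yields $\delta\le6/r$.
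\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
We first outline the argument. The source $\mu$ will be $\nu$ with a little noise and with sparse checksums. Each checksum is a random function of a long stretch of preceding letters. The lengths of these stretches are spread so that a typical word contains a checksum of almost all of itself. To pass inspection, Alice must produce correct checksums. By Lemma~\ref{l:forge}, she can do so only for two kinds of stretches. Those of the first kind form a fixed set, too small to be typical, and Eve rejects them. Those of the second kind depend on the covertext and number roughly $N$, too few to carry the message.

{\em Step 1: fields.} Let $k$ have binary digits $b_1\dots b_d$, where $d\ge\eta^{-2}$, and put $r_k=\lfloor\sqrt d\rfloor$. A {\em field} of index $k$ is a word
\[
111\;0b_1\,0b_2\dots0b_d\;011\;0c_1\,0c_2\dots0c_{r_k}\;0,\qquad c_i\in\{0,1\}.
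\]
Its {\em tag} is $c_1\dots c_{r_k}$. The length of a field is at most $4\log k+11$, and the tag fills at most a fraction $\eta/2$ of it.

A field contains $111$ only at its beginning, and it ends with $0$. Its length is determined by the first $11$ after the initial $111$. So two different occurrences of fields in a sequence never overlap. It follows that changing any of the tags to other binary tags preserves the positions and indices of all fields. Indeed, the old fields remain fields, and a new one would be disjoint from them and so would consist of unchanged letters.

Obtain $z$ from a sample of $\nu$ by replacing each letter, independently with probability $\eta/2$, by a uniformly random letter. The process $z$ is ergodic, being a factor of the product of an ergodic process and an i.i.d.\ one. Given its past, each letter has conditional probability at least $\eta/(2a)$. So there is an integer $q$ such that a field of index $k$ starts at a given position with conditional probability at least $k^{-q}$. Put
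\[
t_k=k^{q+1},\qquad \ell_k=\lfloor2^{\sqrt k}\rfloor,\qquad n_k=\ell_k+t_k .
\]
Cutting an interval of length $t_k$ into pieces as long as a field, we see that
\begin{equation}\label{eq:field}
\Pr(z_1^{t_k}\text{ contains a field of index }k)\to1\quad\text{as }k\to\infty .
\end{equation}
Also $t_k\le(\log n_k)^{2q+2}$ and $n_{k+1}-n_k=O(n_k/\log n_k)$. We set $C=2q+3$.

{\em Step 2: the checksums.} For $w\in A^{n_k}$, take the first field of index $k$ lying within the last $t_k$ letters. Let $c(w)$ be its tag, and let $u(w)$ be the $\ell_k$ letters immediately before the field. If there is no such field, let $c(w)=0^{r_k}$ and $u(w)=w_1^{\ell_k}$. In all cases $u(w)$ is a subword of $w$ at one of $t_k$ positions. Hence
\begin{equation}\label{eq:fibre}
\text{each value of }u(\cdot)\text{ is taken by at most }t_ka^{t_k}\text{ words}.
\end{equation}

For $n_k\le n<n_{k+1}$ and $X\in A^n$, let $X'$ and $X''$ be the prefix and the suffix of $X$ of length $n_k$. An encoder with output $X$ defines two forgers, with $\omega=(y,\rho)$ and with outputs $(u(X'),c(X'))$ and $(u(X''),c(X''))$. For given $n$, $N$ and $S$, the encoders of complexity less than $S-1$ define at most $2^S$ forgers.

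Choose uniformly random functions $F_k:A^{\ell_k}\to\{0,1\}^{r_k}$. Apply Lemma~\ref{l:forge} to $F_k$ and this family, with $j=\lceil N\log a\rceil$, for all $S\ge n$ and all $N$ such that $j\le S$. For a given $n$, the probability that some application fails is at most $\sum_{S\ge n}S2^{-S}$. This is summable in $n$. By the Borel--Cantelli lemma we can fix the functions $F_k$ so that the conclusion of Lemma~\ref{l:forge} holds for all large $n$ and all such $S$ and $N$.

{\em Step 3: the source.} Call a field of index $k$ in a sequence {\em correct} if its tag is the value of $F_k$ on the $\ell_k$ letters preceding the field. Let $\hat z$ be $z$ with its tag positions marked. This is an ergodic process over a finite alphabet. Obtain a sequence $x$ from $z$ by correcting, from left to right, the tags of all fields that start at positive positions.

Average the law of $(\hat z,x)$ over its first $J$ shifts, and take a weak limit point as $J\to\infty$. The limit is shift-invariant, and its first marginal is the law of $\hat z$. Under it, almost surely, $x$ agrees with $z$ at unmarked positions and is binary at marked ones, since these are closed conditions. Moreover, all fields of $x$ are correct. Indeed, an incorrect field of a given index at a given position is a finite union of cylinders, and has probability zero under all sufficiently large shifts.

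Since $\hat z$ is ergodic, almost every ergodic component of the limit has all these properties. Fix one, and let $\mu$ be the law of $x$ under it. Then $\mu$ is ergodic. The noise and the tags each change at most a fraction $\eta/2$ of the letters, so $\bar d(\mu,\nu)\le\eta$.

Call $w\in A^{n_k}$ {\em authentic} if $c(w)=F_k(u(w))$. The sequences $x$ and $z$ have fields of the same indices at the same positions. So (\ref{eq:field}) gives
\begin{equation}\label{eq:auth}
\mu_{n_k}\{w: w\text{ is authentic}\}\to1 .
\end{equation}

{\em Step 4: Eve's test.} Let $\st_n$ be as in the theorem. Write $r=r_k$ and $t=t_k$, and note that $r\to\infty$ and $r\le t$. Put $S=\lceil2^{(h-\epsilon/2)n}\rceil$ and $j=\lceil N\log a\rceil$. For large $n$ we have $S\ge n$, $j\le S$ and $K(\st_n)<S-1$. So Lemma~\ref{l:forge} applies to the two forgers defined by $\st_n$, with $x_1^N\sim\mu_N$.

Let $Z$ be the set of $u\in A^{\ell_k}$ such that $P(u)>1/(2rS)$ for at least one of the two forgers. Then $|Z|\le4rS$. Eve accepts the words in
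\[
\mathcal A=\{X\in A^n:\ X',X''\text{ are authentic and }u(X'),u(X'')\notin Z\}.
\]
By (\ref{eq:fibre}), at most $4rSta^t$ words $w\in A^{n_k}$ have $u(w)\in Z$. As $n/n_k\to1$, this number is at most $2^{(h-\epsilon/4)n_k}$ for large $n$. Lemma~\ref{l:guess}, relation (\ref{eq:auth}) and stationarity now show that $\mu_n(\mathcal A)\to1$. For the transmitted word $X$ we conclude that
\begin{equation}\label{eq:rej}
\Pr(X\notin\mathcal A)\le\adv_\mu(\st_n)+o(1).
\end{equation}

{\em Step 5: counting messages.} Given the covertext $x_1^N$ and the key $\kappa$, each forger has at most $rj$ values of $u$ with conditional probability above $1/(rj)$. Let $\mathcal L(x_1^N,\kappa)$ be the set of words $X\in A^n$ for which $u(X')$ is such a value for the first forger and $u(X'')$ is such a value for the second. By Lemma~\ref{l:forge},
\begin{equation}\label{eq:list}
\Pr\bigl(X\in\mathcal A,\ X\notin\mathcal L(x_1^N,\kappa)\bigr)\le12/r .
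\end{equation}

By (\ref{eq:fibre}), a word $X\in\mathcal L$ has at most $D=rjta^t$ possible prefixes $X'$ and at most $D$ possible suffixes $X''$. Here $\log D=\log N+O(t)$. For large $n$ we have $2n_k\ge n$, so $X$ is determined by $X'$ and $X''$. It is also determined by $X'$ and $n-n_k$ further letters. Therefore
\[
|\mathcal L(x_1^N,\kappa)|\le D\min\{D,a^{n-n_k}\}=o(2^m),
\]
by (\ref{eq:m}) and the bound $t\le(\log n)^{C-1}$.

With the key $\kappa$, the decoder maps $\mathcal L(x_1^N,\kappa)$ to a set of $o(2^m)$ messages. The message $y$ is uniform and independent of $(x_1^N,\kappa)$. So the probability that $X\in\mathcal L(x_1^N,\kappa)$ and Bob outputs $y$ tends to $0$. Adding (\ref{eq:rej}) and (\ref{eq:list}) finishes the proof.
\end{proof}

It remains to put the two halves together. For $\alpha,\beta>0$, let $L_\mu(\alpha,\beta)$ be the supremum of the numbers $R$ for which there are $(n,N,\lfloor Rn\rfloor)$-stegosystems $\st_n$ with $K(\st_n)\le2^{\alpha n}$ and $N\le2^{\beta n}$ for large $n$, and with $\suc_\mu(\st_n)\to1$ and $\adv_\mu(\st_n)\to0$.

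\begin{theorem}\label{th:law}
Let $\mu$ be an ergodic source with entropy rate $h>0$, and let $\alpha,\beta>0$.
\begin{itemize}
\item[(i)] We have $\min\{\beta,h\}\le L_\mu(\alpha,\beta)\le h$. Every speed below $\min\{\beta,h\}$ is attained by error-free systems that are perfectly secure for all stationary sources.
\item[(ii)] If $\alpha>h$, then $L_\mu(\alpha,\beta)=h$.
\item[(iii)] If $\mu$ is one of the sources of Theorem~\ref{th:hard} and $\alpha<h$, then $L_\mu(\alpha,\beta)=\min\{\beta,h\}$. These sources are $\bar d$-dense among the ergodic sources.
\end{itemize}
\end{theorem}
\begin{proof}
The lower bound in (i) is Theorem~\ref{th:univ} with $N=\lfloor2^{\beta n}\rfloor$; these systems have complexity $O(n)$.

Fix $\delta>0$. By the Shannon--McMillan theorem there are sets $G_n\subset A^n$ with $\mu_n(G_n)\to1$ and $|G_n|\le2^{(h+\delta)n}$, all of whose words have probability at most $2^{-(h-\delta)n}$. For each key the decoder maps $G_n$ to at most $|G_n|$ messages. Hence $\suc_\mu\le\adv_\mu+o(1)+|G_n|2^{-m}$ for every system. As $\delta$ is arbitrary, this proves the upper bound in (i).

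For (ii), let $R<h$, and choose $\delta$ with $R<h-\delta$ and $h+\delta<\alpha$. Form a list in which each $w\in G_n$ occurs $\lfloor a^{2n}\mu_n(w)\rfloor$ times. It can be described in $O(n|G_n|)$ bits. Its empirical distribution is within $o(1)$ of $\mu_n$, and for large $n$ no word fills more than a fraction $2\cdot2^{-(h-\delta)n}$ of it. Alice ignores the covertext, applies the selection rule to this list and sends the selected word. Bob applies $H$. By Lemma~\ref{l:sel}, $\adv_\mu\to0$ and $\suc_\mu\to1$.

For (iii), the case $\beta\ge h$ follows from (i). If $\beta<h$, apply Theorem~\ref{th:hard} with $\epsilon=h-\max\{\alpha,\beta\}$. For any $R>\beta$, the value $m=\lfloor Rn\rfloor$ satisfies (\ref{eq:m}) for large $n$. So $\adv_\mu\to0$ forces $\suc_\mu\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AP} R.~Anderson, F.~Petitcolas, On the limits of steganography, IEEE J. Sel. Areas Commun. 16 (1998) 474--481.
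\bibitem{Cachin} C.~Cachin, An information-theoretic model for steganography, Inform. and Comput. 192 (2004) 41--56.
\bibitem{CGLQ} K.-M.~Chung, S.~Guo, Q.~Liu, L.~Qian, Tight quantum time-space tradeoffs for function inversion, in: Proc. FOCS, 2020.
\bibitem{DIRR} N.~Dedi\'c, G.~Itkis, L.~Reyzin, S.~Russell, Upper and lower bounds on black-box steganography, J. Cryptology 22 (2009) 365--394; arXiv:0806.0837.
\bibitem{FKF} T.~Filler, A.~Ker, J.~Fridrich, The square root law of steganographic capacity for Markov covers, in: Proc. SPIE 7254, 2009.
\bibitem{HLvA} N.~Hopper, J.~Langford, L.~von Ahn, Provably secure steganography, in: Proc. CRYPTO, 2002.
\bibitem{IK} R.~Impagliazzo, V.~Kabanets, Constructive proofs of concentration bounds, in: Proc. APPROX/RANDOM, 2010.
\bibitem{ILL} R.~Impagliazzo, L.~Levin, M.~Luby, Pseudo-random generation from one-way functions, in: Proc. STOC, 1989.
\bibitem{LV} M.~Li, P.~Vit\'anyi, An Introduction to Kolmogorov Complexity and Its Applications, 3rd ed., Springer, 2008.
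\bibitem{LM} A.~Lysyanskaya, M.~Meyerovich, Provably secure steganography with imperfect sampling, in: Proc. PKC, 2006.
\bibitem{Morvai} G.~Morvai, Guessing the output of a stationary binary time series, in: Foundations of Statistical Inference, Physica-Verlag, 2003.
\bibitem{RR09} B.~Ryabko, D.~Ryabko, Asymptotically optimal perfect steganographic systems, Probl. Inf. Transm. 45 (2009) 184--190.
\bibitem{RR11} B.~Ryabko, D.~Ryabko, Constructing perfect steganographic systems, Inform. and Comput. 209 (2011) 1223--1230; arXiv:0809.1593.
\bibitem{SWA} S.~Schleimer, D.~Wilkerson, A.~Aiken, Winnowing: local algorithms for document fingerprinting, in: Proc. SIGMOD, 2003.
\bibitem{SdW} C.~Schroeder de Witt, S.~Sokota, J.~Z.~Kolter, J.~Foerster, M.~Strohmeier, Perfectly secure steganography using minimum entropy coupling, in: Proc. ICLR, 2023; arXiv:2210.14889.
\bibitem{Shields} P.~Shields, The Ergodic Theory of Discrete Sample Paths, Amer. Math. Soc., 1996.
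\end{thebibliography}

\end{document}
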